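# A Short Convergence Proof for Resource-Adaptive Federated Learning with Mixed Heterogeneity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short, self-contained proof of the main convergence theorem of Wang et al. (KDD 2023, Theorem 1). The theorem concerns *RA-Fed*, a federated algorithm whose clients train arbitrarily assigned submodels on heterogeneous data. Our proof tracks one number per round: the largest root-mean-square gap between a masked local gradient and the correspondingly masked global gradient. This number satisfies a linear inequality that accounts at once for masking, compression, data heterogeneity and local drift. A single descent step then gives the theorem. The argument needs no separate deviation lemma, no recursion over local steps and no bounded gradients. It uses one step size condition in place of four, admits larger step sizes, and matches or improves every constant. We also show by an example that the companion bound for *RAM-Fed* does not hold as stated.

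## CCS CONCEPTS

• **Computing methodologies → Machine learning**; • **Theory of computation → Nonconvex optimization**.

## KEYWORDS

Federated learning, Submodel training, Convergence analysis

## 1 INTRODUCTION

Federated learning [5] trains a shared model on data that stay with the clients. When devices cannot afford the whole model, each can be given a submodel that fits its resources. Wang et al. [8] studied a general form of this idea, *RA-Fed*, in which the submodels are arbitrary and may change in every round. Their main theorem bounds the gradient of a smooth nonconvex loss on the trained regions of the model.

A proof of this theorem faces three difficulties. (1) **Submodel heterogeneity.** Each client starts from its own masked and compressed copy of the global model, and moves further away during training. (2) **Non-uniform training.** Different regions are averaged over different sets of clients, and some of these sets are empty. (3) **Data heterogeneity.** The clients that train a region need not represent the global loss. The original analysis first bounds the deviation of the local models. It then carries each source of error through both terms of the smoothness inequality.

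We observe that these errors can be handled together. Each client moves along its masked copy of the global gradient, up to a residual and sampling noise. The server reassembles the masked copies exactly on the trained regions. A single identity therefore describes both the clients and the server, and its only unknown is the size of the residual. Our contributions are as follows:

- We prove Theorem 1 of [8] from this identity. At a client, it bounds the residual by the triangle inequality. At the server, it expresses the round as one biased gradient step.
- We obtain the theorem at full strength. The admissible step size grows by a factor of $8/3$, and the four leading constants change from $(8,64,8,12)$ to $(3,8,8,4)$. All higher-order terms disappear.
- We show that Theorem 2 of [8], on the memory-based variant *RAM-Fed*, fails as stated. This example is independent of the main proof.

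The entire proof of the main theorem is in Supplement A.1.

## 2 RELATED WORK

Analyses of federated averaging usually rest on a lemma about the squared drift of the local models. It is proved either by unrolling a recursion over local steps, as in SCAFFOLD [3], or by bounding the total drift by a small multiple of itself plus other terms, as in FedNova [7]. For submodels, the work closest to [8] is that of Zhou et al. [10], who introduced the minimum coverage index. Their proof uses three lemmas and assumes bounded gradients and coverage of every parameter. The recent analysis of Ma et al. [4] makes the same two assumptions and estimates drift, variance and heterogeneity in separate lemmas. Other results treat masked training on one machine [6], importance-based submodels [9], and random or rolling masks under a different aggregation rule [2]. The proof in [8] combines a deviation lemma with two seven-term estimates, whose derivations are deferred to an online repository. Our comparisons refer to the published text.

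The tools we use are standard. Absorbing a quantity that occurs on both sides of an inequality is the device of [7]. The coverage estimate in Lemma 1 underlies both [8] and [10]. Our descent step is the usual one for biased SGD, as in Ajalloeian and Stich [1]. What we add is the choice of unknown: we bound the whole gradient residual, in an unsquared norm, before aggregating. Heterogeneity, masking, compression and drift then enter at one place only. All of these steps are proved below.

## 3 PRELIMINARIES

There are $N$ clients, whose common objective is

$$F(\theta)=\frac1N\sum_{n=1}^N F_n(\theta),\qquad F_n(\theta)=\mathbb E_{\xi\sim D_n}[F_n(\theta,\xi)],\qquad \theta\in\mathbb R^d .$$

The loss $F$ is nonnegative, as [8] presupposes when it discards the final loss value. Any loss bounded below reduces to this case by subtracting its infimum.

**Definition 1.** Neuron regions. *The coordinates are partitioned into regions, and $x^i$ denotes the block of a vector $x$ in region $i$. A mask is a vector in $\{0,1\}^d$ that is constant on each region.*

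**Table 1: Frequently used notations**

| Notation | Description |
|---|---|
| $Q,\ T,\ \gamma$ | number of rounds, local steps per round, step size |
| $\theta_q,\ m_{q,n}$ | global model and mask of client $n$ in round $q$ |
| $N_q^i,\ \Gamma_q^i$ | set and number of clients whose masks contain region $i$ |
| $S_q$ | trained regions, $\{i:\Gamma_q^i\ge1\}$ |
| $\Gamma^*$ | minimum of $\Gamma_q^i$ over $q$, $i\in S_q$ and, for random masks, all outcomes |
| $\rho$ | $N/\Gamma^*$, which is at least $1$ |
| $\Theta$ | $\frac1Q\sum_{q=1}^Q\mathbb E\Vert\theta_q\Vert^2$ |
| $\Vert X\Vert_{\mathbb E}$ | root-mean-square norm $(\mathbb E\Vert X\Vert^2)^{1/2}$ |

**Assumption 1.** *Mask-induced noise: for some $w_1\in[0,1)$ and all $q,n$,*

$$\|\theta_q-m_{q,n}\odot\theta_q\|^2\le w_1^2\|\theta_q\|^2 .$$

The square on the left is missing in [8] through a misprint; compare Assumption 2 of [10].

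## 4 ALGORITHM DESCRIPTION

We recall round $q$ of *RA-Fed* [8], where $\mathcal C$ is a possibly random compressor.

- **Submodel construction.** Client $n$ chooses a mask and sets $\theta_{q,n,0}=m_{q,n}\odot\mathcal C(\theta_q)$. The masks may depend on $\mathcal C(\theta_q)$ and on the whole past. They are fixed before the samples of the round are drawn.
- **Local update.** For $0\le t<T$, the client draws a fresh sample and computes
$$\theta_{q,n,t+1}=\theta_{q,n,t}-\gamma\, m_{q,n}\odot\nabla F_n(\theta_{q,n,t},\xi_{q,n,t}).$$
It uploads $\Delta_{q,n}=(\theta_{q,n,0}-\theta_{q,n,T})/\gamma$.
- **Aggregation.** The server sets $\theta_{q+1}=\theta_q-\gamma\,\mathcal A_q[\Delta_{q,n}]$. Here, for a family of vectors $x_1,\dots,x_N$,
$$(\mathcal A_q[x_n])^i=\begin{cases}\dfrac1{\Gamma_q^i}\displaystyle\sum_{n\in N_q^i}x_n^i,& i\in S_q,\\[2mm] 0,& i\notin S_q.\end{cases}$$

## 5 CONVERGENCE ANALYSIS

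The remaining assumptions are also those of [8], with the same numbering.

**Assumption 2.** *Smoothness: every $\nabla F_n$ is $L$-Lipschitz, with $L>0$.*

**Assumption 3.** *Bounded compression: $\mathbb E\|\mathcal C(\theta_q)-\theta_q\|^2\le w_2^2\,\mathbb E\|\theta_q\|^2$ for some $w_2\in(0,1]$ and all $q$.*

**Assumption 4.** *Bounded variance: given everything before local step $t$, the sampling noise $\nabla F_n(\theta_{q,n,t},\xi_{q,n,t})-\nabla F_n(\theta_{q,n,t})$ has mean zero and second moment at most $\sigma^2$.*

**Assumption 5.** *Bounded data heterogeneity: $\|\nabla F_n(\theta_q)-\nabla F(\theta_q)\|\le\delta$ for all $q,n$.*

The zero mean in Assumption 4 is the usual unbiasedness of a fresh sample from $D_n$, which [8] leaves implicit. We do not need independence between clients. As in [8], let $w^2=2w_1^2w_2^2+2w_1^2+w_2^2$.

### 5.1 Convergence analysis of RA-Fed

**Lemma 1.** *Region-wise averaging: the map $\mathcal A_q$ is linear, and $\mathcal A_q[m_{q,n}\odot g]=g$ for every $g$ supported on $S_q$. For any random vectors $x_1,\dots,x_N$,*

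$$\|\mathcal A_q[x_n]\|_{\mathbb E}\le\sqrt\rho\,\max_n\|x_n\|_{\mathbb E}.$$

Thus a common direction passes through the server unchanged, while errors grow by at most $\sqrt\rho$.

**Theorem 1.** *Under Assumptions 1–5, suppose that*

$$0<\gamma\le\frac{1}{6LT\sqrt\rho}.\tag{1}$$

*Then, for every $Q\ge1$, RA-Fed satisfies*

$$\frac1Q\sum_{q=1}^Q\sum_{i\in S_q}\mathbb E\|\nabla F^i(\theta_q)\|^2\le\frac{3\,\mathbb E[F(\theta_1)]}{T\gamma Q}+8\rho L^2w^2\Theta+8\rho\delta^2+4\rho L\gamma\sigma^2.\tag{2}$$

**Remark 1:** Recovery of the original statement.

Put $a=L\gamma T$. Theorem 1 of [8] assumes

$$a\le\min\Big\{\frac1{12},\ \frac1{16\sqrt\rho},\ \frac1{(768\rho)^{1/3}}\Big\}$$

and bounds the left side of (2) by

$$\begin{aligned}&\frac{8\,\mathbb E[F(\theta_1)]}{T\gamma Q}+(64+96a)\rho L^2w^2\Theta\\&\quad+8(1+3a+32a^2+96a^3)\rho\delta^2+(12+32a+96a^2)\rho L\gamma\sigma^2 .\end{aligned}$$

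That hypothesis implies (1), and each of these four terms is at least its counterpart in (2). The original theorem follows.

**Remark 2:** Impact of the order of masking and compression.

The proof uses Assumptions 1 and 3 only to obtain $\mathbb E\|\theta_{q,n,0}-\theta_q\|^2\le w^2\mathbb E\|\theta_q\|^2$. One may prefer to impose Assumption 1 on $\mathcal C(\theta_q)$, the vector that is actually masked. In that case

$$\mathbb E\|\theta_{q,n,0}-\theta_q\|^2\le2w_1^2\,\mathbb E\|\mathcal C(\theta_q)\|^2+2w_2^2\,\mathbb E\|\theta_q\|^2\le2w^2\,\mathbb E\|\theta_q\|^2 .$$

The second constant in (2) becomes $16$, so the original theorem follows under this reading too.

Substituting a step size into (2) gives the rate.

**Corollary 1.** *Under Assumptions 1–5, let $\gamma=c\sqrt{\Gamma^*/(TQ)}$ with $c>0$, and let $Q\ge36c^2L^2NT$. Then*

$$\frac1Q\sum_{q=1}^Q\sum_{i\in S_q}\mathbb E\|\nabla F^i(\theta_q)\|^2\le\frac{3\,\mathbb E[F(\theta_1)]/c+4cLN\sigma^2}{\sqrt{\Gamma^*TQ}}+8\rho\,(\delta^2+L^2w^2\Theta).$$

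**Remark 3:** Impact of the mask-induced noise.

If $\delta=O(1/\sqrt{TQ})$ and $w^2\Theta=O(1/Q)$, this is the rate in Corollary 1 of [8], with leading term $O(1/\sqrt{\Gamma^*TQ})$. That corollary states no condition on $w^2\Theta$, but some condition is necessary. Take one client, exact gradients, no compression, $F(x,y)=\frac12(x+y-1)^2$, $\theta_1=(1,1)$ and the fixed mask $(1,0)$. The submodel is stationary, so the global model never moves. The left side then equals $1$ for every $Q$.

### 5.2 The corresponding bound for RAM-Fed

*RAM-Fed* [8] also stores the last update of each client on each region. For $N=T=1$ it reduces to $\theta_{q+1}=\theta_q-\gamma v_q$, where $v_q^i=\Delta_{p,1}^i$ and $p\le q$ is the last round in which region $i$ was trained.

Theorem 2 of [8] assumes in addition that stochastic gradients have second moment at most $G$. It writes $\tau_q<q$ for the longest time that a region has gone untrained. For $N=T=1$ and $\gamma\le1/(4L)$, it asserts that

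$$\begin{aligned}\frac1Q\sum_{q=1}^Q\mathbb E\|\nabla F(\theta_q)\|^2\le{}&\frac{2\,\mathbb E[F(\theta_1)]}{\gamma Q}+O(\gamma^2+\sigma^2)+72L^2w^2\Theta\\&+(48+72L^2)\frac{w^2}{Q}\sum_{q=1}^Q\mathbb E\|\theta_{q-\tau_q}\|^2,\end{aligned}\tag{3}$$

where the implied constant depends only on $L$ and on upper bounds for $G$, $\delta$ and $\tau_q$.

**Proposition 1.** *Inequality (3) fails for a nonnegative quadratic loss, with a fully trained first round followed by cyclic masks, although all its assumptions hold.*

The argument in [8] treats all stored blocks as if they came from the single round $q-\tau_q$. In the algorithm they come from different submodels, whose mask errors can add up.

Theorem 1 and Proposition 1 are proved in the Supplement.

## 6 CONCLUSION

We gave a short proof of the convergence theorem for *RA-Fed*. Once the local gradients are measured against the global gradient, all systematic errors are controlled by one linear inequality, and a round becomes one biased gradient step. The resulting bound implies the original one term by term and holds for a wider range of step sizes. For *RAM-Fed*, our example shows that a valid bound must account for the different submodels represented in the server's memory.

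## REFERENCES

[1] Ahmad Ajalloeian and Sebastian U. Stich. 2020. On the Convergence of SGD with Biased Gradients. arXiv:2008.00051.

[2] Yuyang Deng, Fuli Qiao, and Mehrdad Mahdavi. 2025. On the Convergence and Stability of Distributed Sub-model Training. arXiv:2511.06132.

[3] Sai Praneeth Karimireddy, Satyen Kale, Mehryar Mohri, Sashank J. Reddi, Sebastian U. Stich, and Ananda Theertha Suresh. 2020. SCAFFOLD: Stochastic Controlled Averaging for Federated Learning. In *ICML*.

[4] Chengjie Ma, Seungeun Oh, Jihong Park, and Seong-Lyun Kim. 2026. Breaking the Capacity Bottleneck in Model-Heterogeneous Federated Learning via Gradual Model Restoration. In *ICML*. arXiv:2512.05372.

[5] Brendan McMahan, Eider Moore, Daniel Ramage, Seth Hampson, and Blaise Agüera y Arcas. 2017. Communication-Efficient Learning of Deep Networks from Decentralized Data. In *AISTATS*. 1273–1282.

[6] Amirkeivan Mohtashami, Martin Jaggi, and Sebastian U. Stich. 2022. Masked Training of Neural Networks with Partial Gradients. In *AISTATS*. arXiv:2106.08895.

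[7] Jianyu Wang, Qinghua Liu, Hao Liang, Gauri Joshi, and H. Vincent Poor. 2020. Tackling the Objective Inconsistency Problem in Heterogeneous Federated Optimization. In *NeurIPS*.

[8] Yangyang Wang, Xiao Zhang, Mingyi Li, Tian Lan, Huashan Chen, Hui Xiong, Xiuzhen Cheng, and Dongxiao Yu. 2023. Theoretical Convergence Guaranteed Resource-Adaptive Federated Learning with Mixed Heterogeneity. In *KDD '23*. https://doi.org/10.1145/3580305.3599521

[9] Feijie Wu, Xingchen Wang, Yaqing Wang, Tianci Liu, Lu Su, and Jing Gao. 2024. FIARSE: Model-Heterogeneous Federated Learning via Importance-Aware Submodel Extraction. arXiv:2407.19389.

[10] Hanhan Zhou, Tian Lan, Guru Venkataramani, and Wenbo Ding. 2023. Every Parameter Matters: Ensuring the Convergence of Federated Learning with Dynamic Heterogeneous Models Reduction. In *NeurIPS*. arXiv:2310.08670.

## A SUPPLEMENT

### A.1 Part One

**Proof of Lemma 1.** The first two claims hold because each trained block is an average. By Jensen's inequality on each block, $\|\mathcal A_q[x_n]\|^2\le\frac1{\Gamma^*}\sum_n\|x_n\|^2$. Take expectations. ∎

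**Proof of Theorem 1.** We may assume $\mathbb E\|\theta_1\|^2<\infty$, since otherwise the right side of (2) is infinite. Gradients grow at most linearly, so every expectation below is finite. Let $a=L\gamma T$. By (1), $\rho a^2\le\frac1{36}$ and $a\le\frac16$.

Fix a round and drop the index $q$. Let $g$ equal $\nabla F(\theta)$ on the trained regions and zero elsewhere. Define the residuals and their size by

$$e_{n,t}=m_n\odot\big(\nabla F_n(\theta_{n,t})-\nabla F(\theta)\big),\qquad R=\max_{n,\;0\le t<T}\|e_{n,t}\|_{\mathbb E}.$$

Let $Z_{n,t}$ be the sum of the first $t$ masked sampling noises of client $n$. These are martingale differences, hence orthogonal, so $\|Z_{n,t}\|_{\mathbb E}\le\sigma\sqrt T$. Since $m_n\odot\nabla F(\theta)=m_n\odot g$, summing the local updates gives

$$\theta_{n,t}=\theta_{n,0}-\gamma\Big(t\,m_n\odot g+\sum_{s<t}e_{n,s}+Z_{n,t}\Big),\qquad0\le t\le T.\tag{4}$$

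*At a client.* The starting error

$$\theta-\theta_{n,0}=(\mathbf 1-m_n)\odot\theta+m_n\odot(\theta-\mathcal C(\theta))$$

is a sum of two vectors with disjoint supports. As $w_1^2+w_2^2\le w^2$, Assumptions 1 and 3 give $\|\theta-\theta_{n,0}\|_{\mathbb E}\le w\|\theta\|_{\mathbb E}$. Use Assumptions 2 and 5, and then the triangle inequality in (4):

$$R\le\delta+L\max_{n,t}\|\theta_{n,t}-\theta\|_{\mathbb E}\le\delta+Lw\|\theta\|_{\mathbb E}+a\|g\|_{\mathbb E}+aR+L\gamma\sigma\sqrt T .$$

Move $aR$ to the left and square, applying Cauchy–Schwarz to the four remaining terms. Since $4/(1-a)^2\le6$,

$$\begin{aligned}\rho R^2&\le6\rho\big(\delta^2+L^2w^2\|\theta\|_{\mathbb E}^2+a^2\|g\|_{\mathbb E}^2+aL\gamma\sigma^2\big)\\&\le6\rho\big(\delta^2+L^2w^2\|\theta\|_{\mathbb E}^2\big)+\tfrac16\|g\|_{\mathbb E}^2+\rho L\gamma\sigma^2 .\end{aligned}\tag{5}$$

*At the server.* By (4) with $t=T$ and Lemma 1, the next global model is

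$$\theta^+=\theta-\gamma T(g+b)-\gamma z,\qquad b=\mathcal A\Big[\frac1T\sum_{s<T}e_{n,s}\Big],\quad z=\mathcal A[Z_{n,T}],$$

with $\|b\|_{\mathbb E}^2\le\rho R^2$ and $\|z\|_{\mathbb E}^2\le\rho T\sigma^2$. Also $\mathbb E\langle g,z\rangle=0$, because $g$ and $\mathcal A$ are fixed before the samples of the round are drawn.

The step is supported on the trained regions, so smoothness gives $F(\theta^+)-F(\theta)\le\langle g,\theta^+-\theta\rangle+\frac L2\|\theta^+-\theta\|^2$. Using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and $a\le\frac12$, we get

$$\begin{aligned}\frac2{\gamma T}\,\mathbb E[F(\theta^+)-F(\theta)]&\le-2\,\mathbb E\langle g,g+b\rangle+\|g+b\|_{\mathbb E}^2+2\rho L\gamma\sigma^2\\&=-\|g\|_{\mathbb E}^2+\|b\|_{\mathbb E}^2+2\rho L\gamma\sigma^2 .\end{aligned}$$

Bound $\|b\|_{\mathbb E}^2$ by (5) and restore the index $q$:

$$\frac56\,\mathbb E\sum_{i\in S_q}\|\nabla F^i(\theta_q)\|^2\le\frac{2\,\mathbb E[F(\theta_q)-F(\theta_{q+1})]}{\gamma T}+6\rho\big(\delta^2+L^2w^2\,\mathbb E\|\theta_q\|^2\big)+3\rho L\gamma\sigma^2 .$$

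(For random masks, the sum over $S_q$ in (2) is read inside the expectation, as here.) Average over $q$, use $F(\theta_{Q+1})\ge0$, and multiply by $\frac65$. The constants $\frac{12}5,\frac{36}5,\frac{18}5$ are below $3,8,4$ respectively, which proves (2). ∎

### A.2 Part Two

**Proof of Proposition 1.** Let $k=2^{16}$. Let $H$ consist of the $k-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $k$, divided by $\sqrt k$. Its rows are orthonormal, each row has $k/2$ positive entries, and every column has a positive entry. For $\theta=(x,y)\in\mathbb R^k\times\mathbb R^{k-1}$, put

$$F(x,y)=\tfrac12\|x-\mathbf 1+H^\top y\|^2+\tfrac12\|y-h\|^2,\qquad h=\tfrac{\sqrt k}2\,\mathbf 1 .$$

This loss is $3$-smooth. At $\theta^\circ=(\mathbf 1,0)$,

$$\|\theta^\circ\|^2=k,\qquad\|\nabla F(\theta^\circ)\|^2=2F(\theta^\circ)=\frac{k(k-1)}4 .$$

Make each coordinate a region. Let $\mu_j\in\{0,1\}^k$ mark the positive entries in row $j$ of $H$. Let the mask $M_j$ keep these coordinates of $x$, together with $y_j$. Then

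$$\nabla F(M_j\odot\theta^\circ)=\big(\mu_j-\mathbf 1,\ H(\mu_j-\mathbf 1)-h\big).$$

The $j$-th entry of $H(\mu_j-\mathbf 1)$ is $\sqrt k/2$. Therefore

$$M_j\odot\nabla F(M_j\odot\theta^\circ)=0\qquad\text{for every }j.\tag{6}$$

Run *RAM-Fed* from $\theta_1=\theta^\circ$ with $N=T=1$, exact gradients, no compression and $\gamma=2/Q$. Use the full mask in round 1, and then cycle through $M_1,\dots,M_{k-1}$. We let $Q\to\infty$ with $k$ fixed.

Set $D_q=\max_{p\le q}\|\theta_p-\theta^\circ\|$. Since $k$ is fixed, $D_k=O(\gamma)$. By round $k$, every stored coordinate has been overwritten under some $M_j$. For $q\ge k$, equation (6) and smoothness thus bound each of the $2k-1$ coordinates of $v_q$ by $3D_q$ in absolute value. Hence $D_{q+1}\le(1+3\sqrt{2k}\,\gamma)D_q$, and

$$D_Q\le e^{6\sqrt{2k}}D_k\longrightarrow0 .$$

All iterates therefore approach $\theta^\circ$ uniformly. Since $\|\theta^\circ-M_j\odot\theta^\circ\|^2=\frac12\|\theta^\circ\|^2$, Assumption 1 holds with $w_1^2=\frac34$ for large $Q$. The other assumptions hold with $L=3$, any admissible $w_2$, $\sigma=\delta=\gamma$, and a bound $G$ independent of $Q$. Moreover $\tau_q\le\min\{k,q-1\}$ and $w^2\le5$.

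The left side of (3) tends to $k(k-1)/4$. The upper limit of the right side is at most

$$\frac{k(k-1)}8+5\,(48+144\cdot9)\,k=\frac{k(k-1)}8+6720\,k .$$

This is smaller, because $(k-1)/8>8191$. So (3) fails for all large $Q$. ∎
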